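# The Exact Trade-off between Entrywise and Spectral Contraction of Strongly Log-Concave Posteriors for Multiple Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The GemBag procedure of Yang et al. (2021) for $K$ sparse $p\times p$ precision matrices has a convex objective on a spectral ball, and its mode comes with the entrywise rate $\sqrt{\log p/n}$. We determine how much of this accuracy can pass from a mode to a posterior distribution. Consider any prior whose posterior at temperature $\alpha\ge1$ is strongly log-concave on a spectral ball, with curvature of order $n/\alpha$. If it contracts over graphs of maximum degree one with entrywise radius $\varepsilon$ and spectral radius $\omega\le\alpha/20$, then for every $K$,
$$\varepsilon\gtrsim\min\Big\{1,\ \sqrt{\frac{\alpha\log p}{n}}+\frac{\alpha\sqrt p}{n\,\omega}\Big\}.$$
Log-concavity alone forces $\omega\gtrsim\min\{1,\omega_*\}$, where $\omega_*=p^{1/4}\sqrt{\alpha/n}$. When $p\ge n\log p$, $\omega_*\to0$ and $K\le p^2$, explicit priors attain both bounds for all $\omega$ between a constant multiple of $\omega_*$ and $1/20$, over a class of diagonally dominant matrices of bounded degree. In particular, an untempered posterior of this kind cannot combine the rate $\sqrt{\log p/n}$ with spectral error $1/20$ once $p\gg n\log p$.

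**Keywords:** graphical models, posterior contraction, log-concavity, fractional posterior, lower bounds

## 1. Introduction

The graph of a Gaussian vector is the support of its precision matrix. When data come from several related classes, estimating the matrices together lets each class draw on the others (Guo et al., 2011; Danaher et al., 2014; Lee and Liu, 2015). A Bayesian treatment should also supply a measure of uncertainty.

Yang et al. (2021) proposed GemBag, which combines a bi-level spike-and-slab Lasso prior with a likelihood raised to the power $1/\alpha$. Their Theorem 1 gives a local mode with entrywise error $O(\sqrt{\log p/n})$, even when $p$ is much larger than $n$. Their Theorem 4, which builds on Loh and Wainwright (2017) and Gan et al. (2019), makes the objective convex on a spectral ball. The posterior on that ball is then strongly log-concave, which is the most convenient setting for sampling. It is natural to ask whether the guarantee for the mode extends to the posterior mean or to the whole posterior, perhaps after changing the prior.

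For normal means, the Bayesian Lasso is known to have a good mode and a posterior that is too diffuse in $\ell_2$ (Castillo et al., 2015; Bhattacharya et al., 2016). Banerjee et al. (2021) point to the same defect in the Bayesian graphical Lasso of Wang (2012). These statements concern particular priors. They also do not suggest an entrywise obstruction, since for normal means even the flat prior contracts entrywise at the usual logarithmic rate. Positive results for sparse precision matrices use priors that are far from log-concave (Banerjee and Ghosal, 2015; Sagar et al., 2021; Sarkar et al., 2023).

We show that the entrywise and spectral radii of a strongly log-concave posterior, when both are small, have a product of order at least $\alpha\sqrt p/n$. The prior may couple entries and classes in any way, and additional classes do not lower the bound. At the temperatures required by the theory of Yang et al. (2021), the spectral constraint alone makes the posterior mean polynomially less accurate than the mode when $p$ is polynomially larger than $n$. We also construct priors that attain the trade-off.

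Section 2 sets up the model and gives the construction. Section 3 states the results and their limits. The proofs are in Appendices A and B.

### Notations

For a matrix $A$, we write $\|A\|_2$, $\|A\|_F$, $\|A\|_\infty$ and $|||A|||$ for the spectral norm, Frobenius norm, largest absolute entry and largest absolute row sum. Put $|A|_1=\sum_{i\ne j}|a_{ij}|$ and $\langle A,A'\rangle=\mathrm{tr}(A^TA')$. A collection $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$ is identified with the block-diagonal matrix having these blocks, so its spectral and entrywise norms are maxima over classes. The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $p$ exceeds a sufficiently large absolute constant.

## 2. Tempered Posteriors for Multiple Graphical Models

### 2.1 Model Formulation

Class $k$ supplies $n$ independent observations from $N_p(0,(\Theta_k^0)^{-1})$, and the classes are independent. Let $S_k$ be the uncentered sample covariance matrix. For a prior density $\pi$ and a temperature $\alpha\ge1$, the posterior proportional to $p(\boldsymbol Y\mid\boldsymbol\Theta)^{1/\alpha}\pi(\boldsymbol\Theta)$ is
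$$\Pi(d\boldsymbol\Theta\mid\boldsymbol Y)\propto\exp\Big\{-\frac n{2\alpha}\Big(\sum_k\langle S_k,\Theta_k\rangle+U(\boldsymbol\Theta)\Big)\Big\}\,d\boldsymbol\Theta,\tag{1}$$
where
$$U(\boldsymbol\Theta)=-\sum_k\log\det\Theta_k-\frac{2\alpha}n\log\pi(\boldsymbol\Theta).$$
We set $U=\infty$ where $\pi=0$, and call $\{U<\infty\}$ the domain of $U$. The prior may depend on $n,p,K,\alpha$, but not on the data. Posteriors are assumed proper.

### 2.2 Contraction Radii

Let $\mathcal G_d$ consist of all $\boldsymbol\Theta^0$ with $|||\boldsymbol\Theta^0-I|||\le1/20$ and at most $d$ nonzero entries per row, counting the diagonal. The graphs in $\mathcal G_2$ are matchings. We say that the posterior *has radii $(\varepsilon,\omega)$ over $\mathcal G_d$* if
$$\inf_{\boldsymbol\Theta^0\in\mathcal G_d}\mathbb E_{\boldsymbol\Theta^0}\,\Pi\big(\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_\infty\le\varepsilon,\ \|\boldsymbol\Theta-\boldsymbol\Theta^0\|_2\le\omega\ \big|\ \boldsymbol Y\big)\ge0.99.\tag{2}$$

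Point estimators face no conflict between the two norms. On $\mathcal G_2$, the graphical Lasso has error $O_P(\sqrt{\log(Kp)/n})$ in both when $n\gg\log(Kp)$. This follows from Ravikumar et al. (2011), whose incoherence condition holds trivially for matchings.

### 2.3 A Prior with a Dead Zone

Let $\mathcal C=\{\Gamma:I/2\preceq\Gamma\preceq2I\}$. Given $\lambda>0$, put $b=64\alpha\log p/(n\lambda)$ and
$$G(\Gamma)=-\log\det\Gamma-\tfrac18\|\Gamma\|_F^2+8\lambda|\Gamma|_1\quad\text{for }\Gamma\in\mathcal C,$$
with $G=\infty$ elsewhere. This function is convex. Minimizing over symmetric $N$, define
$$U_\lambda(\Theta)=\tfrac18\|\Theta\|_F^2+\lambda|\Theta|_1+\min_{\|N\|_\infty\le b}G(\Theta-N).\tag{3}$$
Let $\pi_\lambda$ be the prior on $\mathcal C^K$ for which $U(\boldsymbol\Theta)=\sum_kU_\lambda(\Theta_k)$ up to a constant. It is proper because $U_\lambda$ and $\log\det$ are bounded on $\mathcal C$.

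The minimization in (3) preserves convexity. Its purpose is to keep the many tiny entries of a posterior draw out of the log-determinant.

## 3. Theoretical Results

### 3.1 Conditions

We use two conditions, the second stronger than the first.

**(A.1) Log-concavity:** $U$ is convex.

**(A.2) Strong log-concavity on a spectral ball:** for some $B\ge2$ and $0<\kappa\le1/B$, the domain of $U$ lies in $\Omega_B=\{0\prec\boldsymbol\Theta\preceq BI\}$, and $U-\frac\kappa2\|\cdot\|_F^2$ is convex.

Condition (A.2) covers the following cases.

- **GemBag.** Let $v_0$ be its spike scale. Restricted to $\Omega_B$, it satisfies (A.2) with $\kappa=3/(4B^2)$ whenever $B^2<nv_0^2/(\alpha K)$, the convexity condition of Yang et al. (2021). See Lemma 9. Those authors also read their objective as coming from $p(\boldsymbol Y\mid\boldsymbol\Theta)\pi(\boldsymbol\Theta)^\alpha$, which is (1) at temperature one with the same $U$.
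- **Any log-concave prior** restricted to $\Omega_B$, with $\kappa=1/B^2$. Restriction to $\Omega_2$ preserves (2) when $\omega\le1/2$, so for such $\omega$ Theorem 2 also covers unrestricted log-concave priors.
- **The prior $\pi_\lambda$**, with $B=2$ and $\kappa=1/4$.

### 3.2 Accuracy of the Posterior Mean

**Theorem 1** *Assume (A.2) and $\alpha\ge5B$, and set*
$$\delta=\min\Big\{\frac1{20},\ \frac{\kappa\alpha\sqrt{p-1}}{720\,Bn}\Big\}.$$
*There is $\boldsymbol\Theta^0\in\mathcal G_2$ whose $K$ graphs all equal one matching $\mathcal M$ with $\lfloor p/2\rfloor$ edges, and whose edge weights have magnitudes in $[\delta/2,\delta]$, such that the posterior mean $\bar{\boldsymbol\Theta}$ satisfies*
$$\frac1{K|\mathcal M|}\sum_{k=1}^K\sum_{\{i,j\}\in\mathcal M}\mathbb E_{\boldsymbol\Theta^0}\big|\bar\theta_{k,ij}-\theta^0_{k,ij}\big|\ \ge\ \frac\delta{30}-\frac{2B}{\sqrt{p-1}}.$$

Fix $B$ and $\kappa$, and let $p\to\infty$ with $\alpha p/n\to\infty$. The bound then has order $\min\{1,\alpha\sqrt p/n\}$. It applies to the average edge in the average class, although the graphs coincide.

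Theorem 1 of Yang et al. (2021) requires $v_0<\alpha/(C_4\sqrt{n\log p})$ for a constant $C_4$. Together with their convexity condition, this forces $\alpha>C_4^2B^2K\log p$. Thus our temperature condition holds in their convex regime for large $p$. For fixed $B$ and $p\ge n$, the mean of the fractional GemBag posterior there has worst-case error of order at least $\min\{1,K\sqrt p\log p/n\}$.

### 3.3 Lower Bounds for Contraction

**Theorem 2** *Assume (A.2). If the posterior has radii $(\varepsilon,\omega)$ over $\mathcal G_2$ and $\omega\le\alpha/20$, then*
$$\varepsilon\ge c\min\Big\{1,\ \sqrt{\frac{\kappa\alpha\log p}n}+\frac{\kappa\alpha\sqrt p}{n\,\omega}\Big\}.$$

Under (A.2) the spectral error never exceeds $B$. Hence, when $\alpha\ge20B$, the choice $\omega=B$ gives an entrywise lower bound with no spectral requirement.

The endpoint of the trade-off needs only log-concavity.

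**Theorem 3** *Assume (A.1). If the posterior has radii $(\varepsilon,\omega)$ over $\mathcal G_2$ for some $\varepsilon$, then $\omega\ge c\min\{1,\omega_*\}$, where $\omega_*=p^{1/4}\sqrt{\alpha/n}$.*

The idea behind these bounds is as follows. A spectral radius $\omega$ confines a typical entry to a spread of $\omega/\sqrt p$. For a log-concave law, moving such an entry by $\delta$ costs about $\delta\sqrt p/\omega$ in Kullback–Leibler divergence. An edge of weight $\delta$ supplies only about $n\delta^2/\alpha$.

The last assertion is the difficult one. Adding an edge changes two whole rows of the sample covariance matrix, so a direct use of strong convexity loses a factor $1+p/n$. That loss would erase the result when $p\gg n$. Lemma 7 removes it.

### 3.4 Attainability

**Theorem 4** *There are absolute constants $C_0,C_1$ with the following property. Suppose that $\max(n,K)\le p^2$ and*
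$$C_0\max\Big\{\sqrt{\frac{\alpha\log p}n},\ \frac{\alpha\sqrt p}n\Big\}\le\lambda\le\frac1{C_0d}.$$
*Then the posterior under $\pi_\lambda$ has radii*
$$\varepsilon=40\lambda,\qquad\omega=C_1\Big(\frac{\alpha\sqrt p}{n\lambda}+d\lambda+\frac{\alpha\log p}{n\lambda^2}\Big)$$
*over $\mathcal G_d$, even with $0.99$ in (2) replaced by $1-4p^{-2}$.*

Let $\varepsilon^*(\omega)$ be the infimum of those $\varepsilon$ for which some posterior satisfying (A.2) has radii $(\varepsilon,\omega)$ over $\mathcal G_d$.

**Corollary 5** *Fix $d\ge2$, $B\ge2$ and $0<\kappa\le\min(1/4,1/B)$. Let $p\to\infty$ with $\max(n,K)\le p^2$ and $\omega_*\to0$.*

*(i) We have*
$$\varepsilon^*(1/20)\asymp\sqrt{\frac{\alpha\log p}n}+\frac{\alpha\sqrt p}n.$$
*If $\alpha\ge20B$, then $\varepsilon^*(\infty)$ has the same order.*

*(ii) If also $p\ge n\log p$, then uniformly over $C\sqrt d\,\omega_*\le\omega\le1/20$,*
$$\varepsilon^*(\omega)\cdot\omega\asymp\frac{\alpha\sqrt p}n.$$
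*In this regime the smallest spectral radius, under either (A.1) or (A.2), has order $\omega_*$.*

At $\alpha=1$, part (i) says that the rate $\sqrt{\log p/n}$ is compatible with spectral radius $1/20$ if and only if $p=O(n\log p)$. In part (ii), the best spectral radius is $p^{1/4}/\sqrt n$, whereas a mode achieves $\sqrt{\log p/n}$.

### 3.5 Comparisons with Existing Works

Castillo et al. (2015, Theorem 7) and Bhattacharya et al. (2016) give the closest earlier lower bounds known to us. They treat Laplace priors and related scale mixtures for normal means under $\ell_2$ loss, and use the explicit form of these priors. Theorems 1–3 need neither a product structure nor symmetry. They concern entrywise and spectral loss, and Theorem 1 bounds the error of the posterior mean itself.

Lee and Liu (2015) measure entrywise error after averaging over classes. Theorem 1 shows that the obstruction survives this averaging.

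Our results do not contradict the statements of Yang et al. (2021) about the mode, or about graph selection based on it. They show that the entrywise guarantee cannot be extended to the fractional posterior in high dimensions by any change of prior that keeps (A.2) at their temperatures.

Three questions remain open here.

- We do not prove Theorem 2 for $\omega>\alpha/20$, or under (A.1) alone. At $\alpha=1$, the spectral requirement is therefore part of the result.
- The upper bound uses diagonal dominance and the prior $\pi_\lambda$. We do not claim that GemBag attains it.
- We do not determine how the best spectral radius depends on a growing $d$.

## Appendix A. Proofs of the Main Results

We use four published results.

**(F1)** Marginals and convolutions of log-concave densities are log-concave. A measure with such a density satisfies $\mu((1-t)A+tA')\ge\mu(A)^{1-t}\mu(A')^t$ for convex $A,A'$ and $0<t<1$ (Prékopa, 1973).

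**(F2)** If a probability density is $e^{-V}$ and $V-\frac\gamma2\|\cdot\|^2$ is convex, with $V=\infty$ allowed, then $\mathrm{Var}(\phi)\le\gamma^{-1}\mathbb E\|\nabla\phi\|^2$ (Brascamp and Lieb, 1976).

**(F3)** An integrable, locally Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\phi-\mathbb E\phi}\le\mathbb Ee^{\pi^2\|\nabla\phi\|^2/8}$ (Pisier, 1986).

**(F4)** Let $N$ be a symmetric $p\times p$ matrix whose upper-triangular entries are independent, centered, bounded by $\beta$, and of variance at most $\varsigma^2$. Then $\mathbb P(\|N\|_2>C\varsigma\sqrt p+x)\le p\,e^{-x^2/(C\beta^2)}$ for $x\ge0$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13).

For the lower bounds we couple the data across all truths. Let $Z$ be an $n\times Kp$ standard Gaussian matrix. For a symmetric block-diagonal $H$ with $\|H\|_2\le1/20$, the matrix $Z(I+H)^{-1/2}$ has the law of the data under $I+H$. Write $\Pi_H$ for the posterior computed from it.

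Put $m=K\lfloor p/2\rfloor$ and $Q_\delta=([-\delta,-\delta/2]\cup[\delta/2,\delta])^m$. Given a matching $\mathcal M$ with $\lfloor p/2\rfloor$ edges, let $\theta_{\mathcal M}\in\mathbb R^m$ list the entries of $\boldsymbol\Theta$ on $\mathcal M$ in all classes. For $h\in Q_\delta$, let $H(h)$ be the symmetric matrix with these entries equal to $h$ and all others zero. If $\delta\le1/20$, then $I+H(h)\in\mathcal G_2$.

### A.1 Proof of Theorem 1

We first prove a more general statement.

**Proposition 6** *Assume (A.1), and suppose that $\|\boldsymbol\Theta-\boldsymbol\Theta'\|_2\le\rho$ for all points in the domain of $U$. Let $a=\rho/\sqrt{p-1}$ and $0<\delta\le1/20$. Take $h$ uniform on $Q_\delta$ and independent of $Z$, and define*
$$\bar e=\frac1m\,\mathbb E\Big\|\int\theta_{\mathcal M}\,d\Pi_{H(h)}-h\Big\|_1,\qquad\bar J=\frac1m\,\mathbb E\,\mathrm{KL}(\Pi_{H(h)}\|\Pi_0).$$
*For some matching $\mathcal M$,*
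$$\bar e+2a(1+\bar J)\ge\delta/15.\tag{4}$$
*Moreover, $\bar J\le2n\rho\delta/\alpha$. If (A.2) holds and $\rho\le\min(B,\alpha/5)$, then also $\bar J\le12n\delta^2/(\kappa\alpha)$.*

**Proof** Fix $\boldsymbol\Xi$ in the domain. Every $\boldsymbol\Theta$ in the domain satisfies $\|\Theta_k-\Xi_k\|_F^2\le p\rho^2$. By Cauchy–Schwarz, the average of $|\theta_{k,ij}-\xi_{k,ij}|$ over pairs $i<j$ is at most $a$. A uniformly random matching contains each pair with the same probability, so some $\mathcal M$ satisfies
$$\mathbb E\int\|\theta_{\mathcal M}-\xi_{\mathcal M}\|_1\,d\Pi_0\le ma.\tag{5}$$

If $\delta<2e^2a$, then (4) is immediate. Otherwise, condition on $Z$ and apply Lemma 8 to the laws of $\theta_{\mathcal M}$ under $\Pi_0$ and $\Pi_{H(h)}$. The first is log-concave by (F1), and marginalization does not increase divergence. Averaging over $Z$ and using (5) gives (4), since $2e^2<15$.

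The bounds on $\bar J$ follow from Lemma 7, because $\|H(h)\|_2\le\delta$, $\|H(h)\|_F^2\le2m\delta^2$ and $Kp\le3m$. ∎

For Theorem 1, take $\rho=B$. The choice of $\delta$ gives
$$2a\bar J\le\frac{24an\delta^2}{\kappa\alpha}\le\frac\delta{30}.$$
Hence $\bar e\ge\delta/30-2a$, and some $h\in Q_\delta$ has an error at least this average. ∎

### A.2 Proof of Theorem 2

Since $\|\cdot\|_\infty\le\|\cdot\|_2$, we may replace $\varepsilon$ by $\min(\varepsilon,\omega)$. We may also assume $\varepsilon\le1/2000$, as otherwise there is nothing to prove. Put $\delta=100\varepsilon$.

**Step 1. Localize the posterior.** Restrict the prior to the convex set
$$\mathcal K=\{\|\boldsymbol\Theta-I\|_\infty\le\delta+\varepsilon,\ \|\boldsymbol\Theta-I\|_2\le\delta+\omega\}.$$
This preserves (A.2). For every truth in $\mathcal G_2$ with $\|\boldsymbol\Theta^0-I\|_2\le\delta$, the event in (2) lies inside $\mathcal K$, so its posterior probability does not decrease. We work with the restricted posterior from now on. Its domain has spectral diameter at most
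$$\rho=\min\{B,2(\delta+\omega)\}\le\min\{202\omega,\alpha/5\}.$$

Under $I+H(h)$, each entry of a posterior draw is within $\varepsilon$ of the truth with probability at least $0.99$, and always within $2\delta+\varepsilon$. Thus $\bar e\le3.01\varepsilon$, and (4) yields
$$a(1+\bar J)\ge1.8\,\varepsilon.\tag{6}$$

**Step 2. Obtain the logarithmic term.** For each pair $i<j$, let $H_{ij}$ place the single edge $\{i,j\}$, with weight $3\varepsilon$, in the first class. The events $A_{ij}=\{\|\boldsymbol\Theta-I-H_{ij}\|_\infty\le\varepsilon\}$ are disjoint. Some pair therefore has $\mathbb E\Pi_0(A_{ij})\le\binom p2^{-1}$, while $\mathbb E\Pi_{H_{ij}}(A_{ij})\ge0.99$.

Apply the data processing inequality to the two joint laws of $(Z,\boldsymbol\Theta)$, and then Lemma 7:
$$0.99\log\binom p2-\log2\le\mathbb E\,\mathrm{KL}(\Pi_{H_{ij}}\|\Pi_0)\le\frac{108\,n\varepsilon^2}{\kappa\alpha}.$$
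It follows that
$$\varepsilon^2\ge c\kappa\alpha\log p/n.\tag{7}$$

**Step 3. Obtain the product term.** If $a\le\varepsilon$, then (6) gives $a\bar J\ge0.8\varepsilon$. Since $\bar J\le12n\delta^2/(\kappa\alpha)$, we get $a\varepsilon\ge c\kappa\alpha/n$. If $a>\varepsilon$, the same inequality follows from (7). As $a\le202\omega/\sqrt{p-1}$, we conclude that $\varepsilon\omega\ge c\kappa\alpha\sqrt p/n$. Together with (7), this proves the theorem. ∎

### A.3 Proof of Theorem 3

The posterior has radii $(\omega,\omega)$, and we may assume $\omega\le1/2000$. Repeat Step 1 above with $\varepsilon=\omega$, $\delta=100\omega$ and $\rho=202\omega$. The derivation of (6) uses only (A.1). Substituting $a=202\omega/\sqrt{p-1}$ and $\bar J\le2n\rho\delta/\alpha$ gives
$$1+Cn\omega^2/\alpha\ge c\sqrt p.$$
The result follows because $p$ exceeds a large absolute constant. ∎

### A.4 Proof of Theorem 4

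The posterior factorizes over classes, so we consider one class and drop $k$. Let $\Sigma^0=(\Theta^0)^{-1}$, which satisfies $|||\Sigma^0-I|||\le1/19$. For large $C_0$, Bernstein's inequality gives
$$\|S-\Sigma^0\|_\infty\le\lambda/4\tag{8}$$
with probability at least $1-p^{-4}$. We work on this event. Note also that $b/\lambda\le64/C_0^2\le1$.

Put $F(\Theta)=\langle S,\Theta\rangle+U_\lambda(\Theta)$. Let $\mu$ have density proportional to $e^{-nF/(2\alpha)}$ on the whole domain of $U_\lambda$. The posterior is $\mu(\cdot\mid\mathcal C)$.

Divide the index pairs into three sets, each with a radius $r_{ij}$.

| Set | Definition | Radius |
|---|---|---|
| $E_1$ | $\theta^0_{ij}\ne0$ | $40\lambda$ |
| $E_2$ | $\theta^0_{ij}=0$ and $\lvert\sigma^0_{ij}\rvert>\lambda/4$ | $2b$ |
| $E_3$ | all other pairs | $b$ |

Each row has at most $d$ pairs in $E_1$ and at most $1/(4\lambda)$ in $E_2$. Define the boxes
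$$\mathcal R_t=\{\Theta:|\theta_{ij}-\theta_{ij}^0|\le t\,r_{ij}\text{ for all }i,j\},\qquad\mathcal R=\mathcal R_1.$$

**Step 1. On $\mathcal R$, the minimum in (3) does not depend on the entries in $E_3$.**

Call $\Gamma$ *admissible* if it vanishes on $E_3$ and is entrywise within $b$ of a point of $\mathcal R$. For such $\Gamma$, the difference $\Delta=\Gamma-\Theta^0$ satisfies
$$\|\Delta\|_\infty\le41\lambda,\qquad|||\Delta|||\le41d\lambda+\frac{3b}{4\lambda}\le\frac1{20}$$
when $C_0$ is large. Thus $\Gamma$ is interior to $\mathcal C$, and $|||\Gamma^{-1}-I|||\le1/9$. The identity $\Sigma^0-\Gamma^{-1}=\Gamma^{-1}\Delta\Sigma^0$ gives
$$\|\Sigma^0-\Gamma^{-1}-\Delta\|_\infty\le\Big(\frac{10}9\cdot\frac{20}{19}-1\Big)41\lambda\le7\lambda.\tag{9}$$

We now use a witness argument, as in Ravikumar et al. (2011). Given $\Theta\in\mathcal R$, minimize $G$ over matrices that vanish on $E_3$ and are entrywise within $b$ of $\Theta$. This set is nonempty, and its minimizer $\Gamma$ is admissible. By (9), $|(\Gamma^{-1})_{ij}|\le7.25\lambda$ on $E_3$. The term $8\lambda|\Gamma|_1$ therefore makes every directional derivative along $E_3$ nonnegative. By convexity, $\Gamma$ also solves the unrestricted minimization in (3). The restricted problem does not involve the $E_3$ entries of $\Theta$, which proves the claim.

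Consequently, under $\mu(\cdot\mid\mathcal R)$ the upper-triangular entries in $E_3$ are independent, with densities proportional to
$$\exp\Big\{-\frac n\alpha\Big(s_{ij}x+\lambda|x|+\frac{x^2}8\Big)\Big\},\qquad|x|\le b.\tag{10}$$
Here $|s_{ij}|\le\lambda/2$ by (8).

**Step 2. Within $\mathcal R$, little mass lies near the boundary.**

Fix $\Theta\in\mathcal R$ and a coordinate $x=\theta_{ij}-\theta^0_{ij}$, where $i\le j$. We claim that moving $x$ toward zero within $r_{ij}/2\le|x|\le r_{ij}$ lowers $F$ by at least $\lambda$ times the distance moved. On $E_3$ this follows from (10).

On $E_1\cup E_2$, take $x>0$, the other sign being symmetric. Hold $N=\Theta-\Gamma$ fixed at its optimal value from Step 1. This gives an upper bound for $F$ along the move that is exact at the starting point, and $\Gamma=\Theta-N$ remains admissible. Apart from a factor two off the diagonal, the derivative of this upper bound is almost everywhere
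$$s_{ij}-(\Gamma^{-1})_{ij}+\tfrac14N_{ij}+\mathbf 1_{i\ne j}\big(\lambda\,\mathrm{sign}\,\theta_{ij}+8\lambda\,\mathrm{sign}\,\Gamma_{ij}\big).$$
By (8) and (9), the first three terms sum to at least $\Delta_{ij}-7.5\lambda$.

- On $E_1$, we have $\Delta_{ij}\ge19\lambda$, so the derivative is at least $2.5\lambda$.
- On $E_2$, the inequality $x>b$ makes $\theta_{ij}$ and $\Gamma_{ij}=\Delta_{ij}$ positive, so the derivative is at least $1.5\lambda$.

This proves the claim. Shifting the region $|x|>3r_{ij}/4$ inward by $r_{ij}/4$ now shows that its probability under $\mu(\cdot\mid\mathcal R)$ is at most $e^{-n\lambda b/(8\alpha)}=p^{-8}$. Summing over coordinates gives
$$\mu(\mathcal R_{3/4})\ge(1-p^{-6})\,\mu(\mathcal R).\tag{11}$$

**Step 3. The box carries almost all of the mass.**

By (F1), $t\mapsto\log\mu(\mathcal R_t)$ is concave. By (11), its slope beyond $t=1$ is at most $-4\log(1-p^{-6})$. Every point in the support of $\mu$ satisfies $\|\Theta-\Theta^0\|_\infty\le2$, so $\mu(\mathcal R_{2/b})=1$. Since $n\le p^2$ implies $8/b\le p^2$,
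$$\mu(\mathcal R)\ge(1-p^{-6})^{8/b}\ge1-p^{-4}.$$
On $\mathcal R$, the entrywise error is at most $40\lambda$.

**Step 4. Bound the spectral error.**

On $\mathcal R$, the part of $\Theta-\Theta^0$ in $E_1\cup E_2$ has spectral norm at most
$$40d\lambda+\frac b{2\lambda}=40d\lambda+\frac{32\alpha\log p}{n\lambda^2}.\tag{12}$$

For $E_3$, put $v=\alpha/(n\lambda)$. The logarithm of the density (10) decreases away from zero at rate at least $1/(2v)$, so its second moment is at most $8v^2$. By (F4), the centered $E_3$ part has spectral norm at most
$$C\big(v\sqrt p+b\sqrt{\log p}\big)\le Cv\sqrt p\tag{13}$$
with $\mu(\cdot\mid\mathcal R)$-probability at least $1-p^{-4}$.

It remains to bound the matrix of means. Let $\psi(s_{ij})$ be the mean of (10), and extend $\psi$ continuously by constants outside $[-\lambda/2,\lambda/2]$. The function $\psi$ is odd. On that interval its derivative is $-n/\alpha$ times the variance of (10), so $\psi$ is Lipschitz with constant $L=8v/\lambda$. Define $M=(\psi(s_{ij})\mathbf 1_{(i,j)\in E_3})$ for all data, whether or not (8) holds.

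Regressing variable $j$ on variable $i$ writes $s_{ij}$ as $(\sigma^0_{ij}/\sigma^0_{ii})s_{ii}$ plus a symmetrically distributed variable. Hence $|\mathbb E\psi(s_{ij})|\le L|\sigma^0_{ij}|$, and $\|\mathbb EM\|_2\le L$.

Write the data as $Z(\Sigma^0)^{1/2}$, with $Z$ now of size $n\times p$. For a unit vector $y$, the gradient of $y^TMy$ with respect to $S$ has Frobenius norm at most $L$. Its gradient with respect to $Z$ therefore has norm at most $3L\|Z\|_2/n$. By (F3) and the Gaussian tail bound for $\|Z\|_2$,
$$\mathbb E\exp\Big\{\pm\frac n{10L}\,y^T(M-\mathbb EM)y\Big\}\le\mathbb Ee^{\|Z\|_2^2/8}\le e^{C(n+p)}.$$
Take a union bound over a $1/4$-net of the unit sphere with at most $9^p$ points. With probability at least $1-p^{-4}$,
$$\|M\|_2\le CL\Big(1+\frac pn\Big)\le C\Big(\frac\alpha{n\lambda^2}+v\sqrt p\Big),\tag{14}$$
where the last step uses $\lambda\ge\sqrt p/n$.

Adding (12)–(14) gives the stated $\omega$, with $C_1$ independent of $C_0$. For large $C_0$ we have $\omega\le3C_1/C_0\le0.4$. The event on which both error bounds hold then lies inside $\mathcal C$, so conditioning on $\mathcal C$ does not decrease its probability. The exceptional probabilities total at most $4p^{-4}$ per class, and $K\le p^2$. ∎

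### A.5 Proof of Corollary 5

The lower bounds are Theorems 2 and 3, with $\omega=B$ for the assertion about $\varepsilon^*(\infty)$.

For the upper bound in (i), apply Theorem 4 with $\lambda=C(\sqrt{\alpha\log p/n}+\alpha\sqrt p/n)$. This tends to zero, and the spectral radius is eventually at most $1/20$ if $C$ is large.

For (ii), take $\lambda=C_2\alpha\sqrt p/(n\omega)$ with $C_2=\max(C_0,3C_1)$. Since $p\ge n\log p$, the required lower bound on $\lambda$ holds, and $\lambda\ge\log p/\sqrt p$. The third term of the spectral radius in Theorem 4 is therefore at most the first, and each contributes at most $\omega/3$. If $\omega\ge C\sqrt d\,\omega_*$ with $C$ large, then also $C_1d\lambda\le\omega/3$ and $d\lambda\le1/C_0$. ∎

## Appendix B. Other Proofs

The first lemma uses two independent posterior draws, a device from spin glass theory (Talagrand, 2011). Its convexity step resembles the high-temperature argument of Bauerschmidt and Bodineau (2019). We apply (F2) twice: to the data given the draws, and to the draws given the data.

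**Lemma 7** *Assume (A.1), and suppose that the domain of $U$ has spectral diameter at most $\rho$. If $\|H\|_2\le1/20$, then*
$$\mathbb E\,\mathrm{KL}(\Pi_H\|\Pi_0)\le0.53\,nKp\,\rho\|H\|_2/\alpha.$$
*If also (A.2) holds and $\rho\le\min(B,\alpha/5)$, then*
$$\mathbb E\,\mathrm{KL}(\Pi_H\|\Pi_0)\le\frac{6n\|H\|_F^2}{\kappa\alpha}.$$

**Proof** Put $W=Z^TZ$ and $T=(I+H)^{-1/2}$. On symmetric $Kp\times Kp$ matrices, define the self-adjoint maps
$$\mathcal DA=TAT-A,\qquad\mathcal L_uA=A+u\mathcal DA\quad(0\le u\le1).$$
We have $\mathcal DA=(T-I)AT+A(T-I)$, and $|(1+x)^{-1/2}-1|\le0.52|x|$ for $|x|\le1/20$. With $t=1.06\|H\|_F$, this gives
$$\|\mathcal DA\|_2\le1.06\|H\|_2\|A\|_2,\qquad\|\mathcal DA\|_F\le t\|A\|_2.\tag{15}$$
Also $\|\mathcal L_uA\|\le\frac54\|A\|$ in both the spectral and Frobenius norms.

Let $\nu(d\boldsymbol\Theta)=e^{-nU(\boldsymbol\Theta)/(2\alpha)}d\boldsymbol\Theta$, and define
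$$\mu_u(d\boldsymbol\Theta)\propto e^{-\langle W,\mathcal L_u\boldsymbol\Theta\rangle/(2\alpha)}\nu(d\boldsymbol\Theta),\qquad\ell(\boldsymbol\Theta)=\frac{\langle W,\mathcal D\boldsymbol\Theta\rangle}{2\alpha}.$$
Then $\mu_0=\Pi_0$, $\mu_1=\Pi_H$ and $\mu_u\propto e^{-u\ell}\mu_0$.

The two divergences between $\mu_0$ and $\mu_1$ sum to $\int\ell\,d\mu_0-\int\ell\,d\mu_1$. By (15), this is at most $0.53\rho\|H\|_2\,\mathrm{tr}(W)/\alpha$. Since $\mathbb E\,\mathrm{tr}(W)=nKp$, the first assertion follows.

For the second, we use the exponential-family identity
$$\mathrm{KL}(\mu_1\|\mu_0)=\int_0^1u\,\mathrm{Var}_{\mu_u}(\ell)\,du.\tag{16}$$
Fix $u$. Given $Z$, draw $\boldsymbol\Theta$ and $\boldsymbol\Theta'$ independently from $\mu_u$, and put $q=\langle W,\mathcal D(\boldsymbol\Theta-\boldsymbol\Theta')\rangle$. Then
$$\mathbb E\,\mathrm{Var}_{\mu_u}(\ell)=\frac{\mathbb Eq^2}{8\alpha^2}.\tag{17}$$

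**Step 1. Condition on the draws.** Use a star for moments conditional on $(\boldsymbol\Theta,\boldsymbol\Theta')$. The conditional density of $Z$ is proportional to $e^{-\Psi}$, where
$$\Psi(Z)=\frac14\|Z\|_F^2+\sum_{A\in\{\boldsymbol\Theta,\boldsymbol\Theta'\}}\log\int\exp\Big\langle Z^TZ,\ \frac I8+\frac{\mathcal L_u(A-\boldsymbol\Xi)}{2\alpha}\Big\rangle\,\nu(d\boldsymbol\Xi).$$
Because $\rho\le\alpha/5$, the second matrix in each inner product is positive semidefinite. Each exponent is therefore convex in $Z$, and so is each log-integral by Hölder's inequality. Thus $\Psi$ is even, and (F2) applies with $\gamma=1/2$.

Evenness gives $\mathbb E_*Z=0$. Applying (F2) to linear functions gives $\mathbb E_*W\preceq2nI$. For any symmetric $A$, the gradient of $\langle W,A\rangle$ in $Z$ is $2ZA$, so
$$\mathrm{Var}_*\langle W,A\rangle\le8\,\mathbb E_*\|ZA\|_F^2\le16n\|A\|_F^2.\tag{18}$$
In particular, $\mathrm{Var}_*(q)\le16nt^2\rho^2$ by (15).

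**Step 2. Differentiate the conditional mean.** Let $g(\boldsymbol\Theta,\boldsymbol\Theta')=\mathbb E_*q$. This is a deterministic function of the two draws, and it changes sign when they are exchanged. Differentiation under the integral is justified by the Gaussian tails from Step 1. The derivative of $g$ in its first argument, in a block-diagonal direction $A$, is
$$\langle\mathcal D(\mathbb E_*W),A\rangle-\frac1{2\alpha}\mathrm{Cov}_*\big(q,\langle W,\mathcal L_uA\rangle\big).$$
By (15), the first term is at most $2nt\|A\|_F$ in absolute value. By (18) and Cauchy–Schwarz, the second is at most $(10\rho/\alpha)\,nt\|A\|_F\le2nt\|A\|_F$. The gradient of $g$ in each argument thus has norm at most $4nt$.

**Step 3. Condition on the data.** Given $Z$, the draws are exchangeable, so $g$ has conditional mean zero. Their joint law satisfies (F2) with $\gamma=n\kappa/(2\alpha)$. Hence
$$\mathbb E(g^2\mid Z)\le\frac{2\alpha}{n\kappa}\cdot2(4nt)^2=\frac{64\alpha nt^2}\kappa.$$
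Since $\rho^2\le B\alpha/5\le\alpha/\kappa$,
$$\mathbb Eq^2=\mathbb E\,\mathrm{Var}_*(q)+\mathbb Eg^2\le\frac{80\alpha nt^2}\kappa.$$
By (16) and (17), the expected divergence is at most $5nt^2/(\kappa\alpha)\le6n\|H\|_F^2/(\kappa\alpha)$. ∎

The next lemma rests on the dilation argument for log-concave measures that goes back to Borell (1974).

**Lemma 8** *Let $\mu$ have a log-concave density with bounded support in $\mathbb R^m$. Let $\xi\in\mathbb R^m$, $D=\int\|x-\xi\|_1\,d\mu$, and $0<2e^2a\le\delta$. Let $(\mu_h)_{h\in Q_\delta}$ be a measurable family of probability measures with means $\bar x_h$. For $h$ uniform on $Q_\delta$,*
$$\mathbb E\|\bar x_h-h\|_1+2a\big(m+\mathbb E\,\mathrm{KL}(\mu_h\|\mu)\big)\ge\frac\delta{2e^2}\Big(2m-\frac Da\Big).$$

**Proof** Define
$$f(y)=(2a)^{-m}\int e^{-\|y-x\|_1/a}\,\mu(dx),\qquad V=\log f(\xi)-\log f.$$
By (F1), $V$ is convex. It vanishes at $\xi$ and is $(1/a)$-Lipschitz for the $\ell_1$ norm. Jensen's inequality gives $f(\xi)\ge(2a)^{-m}e^{-D/a}$.

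The density $f$ arises from $\mu$ by adding independent centered noise, and $e^{V/2}$ is convex. Therefore
$$\int e^{V/2}d\mu\le\int\sqrt{f(\xi)f(y)}\,dy\le\int f\Big(\frac{\xi+y}2\Big)dy=2^m.$$
The variational inequality for relative entropy now gives
$$V(\bar x_h)\le\int V\,d\mu_h\le2\,\mathrm{KL}(\mu_h\|\mu)+2m\log2.$$
By the Lipschitz property,
$$V(h)\le2\,\mathrm{KL}(\mu_h\|\mu)+2m+\|\bar x_h-h\|_1/a.\tag{19}$$

Put $\tau=2e^2a/\delta\le1$. The set $\xi+\tau(Q_\delta-\xi)$ has volume $(\tau\delta)^m$, and $V(\xi+\tau(h-\xi))\le\tau V(h)$. Integrating $f$ over this set and applying Jensen's inequality yields
$$1\ge(\tau\delta)^mf(\xi)\,e^{-\tau\mathbb EV(h)}\ge\exp\{2m-D/a-\tau\mathbb EV(h)\}.$$
Thus $a\,\mathbb EV(h)\ge\frac\delta{2e^2}(2m-D/a)$. Combining this with (19) completes the proof. ∎

The last lemma records the curvature implicit in the proof of Theorem 4 of Yang et al. (2021).

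**Lemma 9** *If $B\ge2$ and $B^2<nv_0^2/(\alpha K)$, the GemBag prior restricted to $\Omega_B$ satisfies (A.2) with $\kappa=3/(4B^2)$.*

**Proof** The diagonal entries have exponential priors, which contribute linear terms to $U$. For a pair $i<j$, put $x=(|\theta_{k,ij}|)_{k\le K}$. Its negative log prior has the form
$$P(x)=-\log\sum_{z\in\{1/v_0,\,1/v_1\}^K}w_ze^{-\langle z,x\rangle},$$
with weights $w_z\ge0$ and slab scale $v_1>v_0$.

The gradient of $P$ is coordinatewise positive. Its Hessian is minus a covariance matrix of trace at most $K/(4v_0^2)$. Hence $P(x)+K\|x\|^2/(8v_0^2)$ is convex and coordinatewise nondecreasing on the positive orthant, and so it is convex in the signed entries.

Each pair appears twice in $\|\boldsymbol\Theta\|_F^2$, and $-\log\det$ has curvature at least $B^{-2}$ on $\Omega_B$. Thus $U$ has curvature at least $B^{-2}-\alpha K/(4nv_0^2)\ge3/(4B^2)$. ∎
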